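# Coupled Policy-Gradient Training of Tabular GFlowNets Can Lose a Mode Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) learn to sample objects in proportion to a reward. Niu et al. (2024) train the forward and backward policies together by policy gradients, and prove a stationarity bound for each objective separately. We show that this bound cannot be strengthened to a global sampling guarantee for their unguided coupled method. We construct one acyclic graph with 70 states and two objects, and train tabular softmax policies on it by plain stochastic gradient steps. For every batch size, every pair of constant step sizes up to 0.01, and critics that are exact or have uniformly bounded error, there is an open set of initializations from which, with high probability, the mass of one object tends to zero. With exact gradients and equal step sizes at most 1/2, a related family with horizon $O(n^2)$ and exponentially many states needs a tower of $n-1$ exponentials of iterations from the uniform initialization. Freezing the backward policy reduces that time to $\exp(n^{O(1)})$ for a fixed step size and accuracy.

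## 1. Introduction

GFlowNets (Bengio et al., 2021; 2023) build an object $x$ by following a forward policy along a Directed Acyclic Graph (DAG). The aim is to produce $x$ with probability proportional to a reward $R(x)$. Many trajectories can lead to the same object, so training also uses a backward policy, which divides $R(x)$ among them. When the backward policy is fixed, learning the forward policy is entropy-regularized Reinforcement Learning (RL) (Tiapkin et al., 2024).

Niu et al. (2024) treat both policies as RL agents. The reward of each depends on the other, and their Algorithm 1 alternates an actor-critic step for each. Their Theorem 3.7 bounds the gradient norm when one of the two objectives is optimized. They also remark that their coupling avoids the careful choice of inner learning rate that bi-level optimization usually needs. It is natural to expect that, with tabular policies and accurate critics, the coupled method learns the target.

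We show that it need not. We study the unguided version of their algorithm, called RL-B in their experiments, in which the backward policy is trained towards the forward one. In our examples each policy responds to the other by moving further away from it. Our contributions are as follows.

- We give a fixed DAG on which sampled coupled training loses an object permanently, with high probability (Theorem 3.4). This holds for all constant step sizes up to 0.01, in any ratio, and for all critics with bounded error. The bad initializations contain an open set, which depends on these parameters. The lost object can carry almost all of the target mass.
- We prove a non-elementary lower bound on training time for exact gradients and comparable step sizes (Theorem 3.5). On larger graphs it holds from the uniform initialization (Corollary 3.7).
- We trace both failures to the coupling. With the backward policy frozen, on any DAG with binary choices, the one-step actor-critic with an exact critic converges almost surely, and exact gradients need at most exponential time (Proposition 3.6).

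## 2. Preliminaries

### 2.1 GFlowNets

Let $\mathcal G$ be a finite DAG with initial state $s^0$ and final state $s^f$. The parents of $s^f$ are the objects $x\in\mathcal X$, and the target is $P^*(x)\propto R(x)>0$. The horizon $T$ is the largest number of edges on a trajectory. A forward policy $\pi_F$ chooses outgoing edges and induces a law $P_F^\top$ on $\mathcal X$. A backward policy $\pi_B$ chooses incoming edges.

We call $\mathcal G$ *binary* if every state other than $s^f$ has at most two children and at most two parents. A *fork* is a state with two children. A *join* is a state other than $s^f$ with two parents. Forks are the *choices* of $\pi_F$, and joins are the choices of $\pi_B$. A state that is both counts as two choices, and a sampled trajectory *visits* only the choices of its own direction.

At each choice $s$ we label one edge *default* and the other *rare*. The tabular policy has one logit $u_s$ there, and takes the rare edge with probability
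$$q_s=\frac1{1+e^{u_s}}.$$
A softmax with one logit per edge has the same dynamics with the step size doubled.

### 2.2 Coupled Policy-based Training

The policy-dependent reward of an edge $a$ is
$$R_F(a)=\log\frac{\pi_F(a)}{\pi_B(a)},\qquad \pi_B(x\to s^f):=\frac{R(x)}Z,$$
where $Z$ estimates the total flow. The backward agent runs from an object to $s^0$ and receives $R_B=-R_F$. Both agents minimize, so we call these rewards *costs*.

Write $V$, $Q$ and $A=Q-V$ for the value, action-value and advantage functions of the agent under discussion. The *gap* of a choice is $g_s=Q(s,\text{rare})-Q(s,\text{default})$. Then
$$A(s,\text{rare})=(1-q_s)g_s,\qquad A(s,\text{default})=-q_sg_s,\tag{1}$$
and $A=0$ where there is no choice. Gaps do not depend on $Z$, so $Z$ may be updated in any way.

**Sampled updates.** One iteration of Algorithm 1 of Niu et al. (2024), without a guide and with plain gradient steps, has two parts.

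1. Draw $K$ independent forward trajectories, and update $\pi_F$ with step size $\alpha_F$.
2. From each of their $K$ objects draw an independent backward trajectory, and update $\pi_B$ with step size $\alpha_B$.

Each update uses a critic $\widetilde V$ and the estimator of Schulman et al. (2016), with $\lambda\in[0,1]$:
$$\widehat A_i=\sum_{l\ge i}\lambda^{l-i}\big(\text{cost}(a_l)+\widetilde V(s_{l+1})-\widetilde V(s_l)\big).$$
Steps are indexed in the direction of travel.

The critics are *$\xi$-accurate* if $\|\widetilde V-V\|_\infty\le\xi$ at every update. Otherwise they may depend arbitrarily on what has been sampled so far. The critic errors telescope into the difference between one error and a convex combination of later ones, so
$$\Big|\widehat A_i-\sum_{l\ge i}\lambda^{l-i}A(s_l,a_l)\Big|\le2\xi.\tag{2}$$

With $\alpha$ the step size of the agent, each sampled trajectory that visits $s$ adds to $u_s$
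$$\frac\alpha K(1-q_s)\widehat A\ \ \text{ if it takes the rare edge},\qquad -\frac\alpha Kq_s\widehat A\ \ \text{ if it takes the default edge}.\tag{3}$$

**Exact updates.** The exact-gradient version keeps the same order and replaces (3) by
$$u_s\leftarrow u_s+\alpha\,d(s)\,q_s(1-q_s)\,g_s,\tag{4}$$
where $d(s)$ is the probability that a trajectory drawn as above visits $s$.

Niu et al. make their DAGs graded by inserting dummy states. This leaves all gaps unchanged and only adds steps with zero advantage. Our proofs use the weights in (2) only through the fact that they are nonnegative, start at 1 and do not increase. They therefore apply after grading too.

## 3. Limits of Coupled Policy Gradients

We first construct the graphs, then identify a region in which the two policies repel each other, and finally state the consequences for training.

### 3.1 The Graphs

**Definition 3.1.** For $n\ge2$, the graph $\mathcal G_n$ is built as follows.

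*Lower half.* Take states $y_{k,v}$ for $1\le k\le n$ and $1\le v\le k+1$, and one further state $y_*$. Write $y_{k,0}=y_*$.

- Order the $y_{k,v}$ by increasing $k-v$, break ties by increasing $k$, and put $y_*$ last. Connect consecutive states to form a path, the *spine*.
- For each spine state $y$, add a *ramp* $p(y)\to c_n(y)\to\dots\to c_1(y)\to y$. Its last edge is called an *entry*.
- For each $y_{k,v}$ with $v\ge1$, add a *bypass* $y_{k,v}\to p(y_{k,v-1})$.

*Upper half.* Take a copy of the lower half with all edges reversed, and mark its states with bars. The reversed entries $\bar y\to\bar c_1(y)$ are called *exits*.

*Cross edges.*

- For every spine state $y$ and every $k$, add a *tooth* $\bar c_k(y)\to p(y_{k,k+1})$ and its mirror image $\bar p(y_{k,k+1})\to c_k(y)$.
- Add a *link* $\bar y_{1,2}\to p(y_*)$ and its mirror image $\bar p(y_*)\to y_{1,2}$.

*Binary form.* Whenever $p(y)$ has more than two parents, route them through a balanced binary tree of joins. Apply the mirror operation at $\bar p(y)$.

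The result is the *core*. It has source $\bar y_*$ and sink $y_*$, and we write $N$ for its number of states. Finally add the edges $s^0\to\bar y_*$, $y_*\to x_1$ and $s^0\to x_2$, where $x_1,x_2$ are the two objects.

All cross edges go from the upper half to the lower half, and each bypass leads to a later spine state. Hence $\mathcal G_n$ is acyclic. Each bypass increases $k-v$ or leads to $y_*$, so a trajectory uses $O(n)$ ramps. Thus $N=O(n^3)$ and $T=O(n^2)$.

For $n=2$ the spine is
$$y_{1,2}\to y_{2,3}\to y_{1,1}\to y_{2,2}\to y_{2,1}\to y_* .$$
Here $N=66$, and $\mathcal G_2$ has 70 states before grading.

The table below assigns labels and *levels* to the forks of the core. The *continuation* of an edge is the path that starts with that edge and then takes default edges until $y_*$. The last two columns count the entries and exits on the continuations of forks of level less than $n$. They use the fact that, for $k<n$, the spine successor of $y_{k,v}$ is $y_{k+1,v+1}$.

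| Fork | Level | Default edge | Rare edge | Default continuation | Rare continuation |
|---|---|---|---|---|---|
| $\bar y$ | $0$ | spine edge or link | exit | 1 entry | 3 entries, 1 exit |
| $\bar c_k(y)$ | $k$ | tooth | ramp edge | $k+2$ entries | $k+3$ entries |
| $y_{k,v}$ | $k$ | bypass | spine edge | $v$ entries | $v+1$ entries |

The remaining forks lie in the trees at the states $\bar p(y)$. They get level $n$ and arbitrary labels. Joins inherit labels and levels from their mirror images.

At $s^0$ the rare edge is the one into the core, and we denote the logit by $r$. Thus $P_F^\top(x_1)=1/(1+e^r)$.

The construction has the following property in both directions.

> **(P)** The first choice visited in the core has level 0. From one choice to the next, the level rises by at most one, and it rises only after a rare edge.

### 3.2 Mutual Repulsion

From now on, $M$ is a number with
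$$M\ge\log(64N^2),\qquad M\ge\log\big(R(x_1)/R(x_2)\big).\tag{5}$$

**Definition 3.2.** For $L\ge192NM$, the logits are *$L$-trapped* if all level-0 logits lie in $[L,(1+\frac1{4n+8})L]$ and all other core logits lie in $[M,\frac L{32N}]$.

**Proposition 3.3.** *Suppose the logits are $L$-trapped. Then:*

1. *every core choice of level less than $n$ has $L/2\le g_s\le3L/2$;*
2. *every core choice has $|g_s|\le4NL$;*
3. *the gap at $s^0$ is $\hat r-r$ for some $\hat r\ge3L/4$.*

The proof is in Appendix A. The forward policy travels along the upper spine and the backward policy along the lower one. For the forward agent, an entry costs about $L$ and an exit saves about $L$. By the table, each rare edge below level $n$ looks worse than its default by about $L$. The backward agent sees the mirror image. Both therefore raise their level-0 logits, and this raises the costs that separate them. Only the choices of level $n$ can have negative gaps.

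### 3.3 Performance Analysis

For $H\ge200NM$, let $\Theta(M,H)$ be the set of initializations in which the level-0 logits lie in $(H,H+1)$, the other core logits lie in $(2M,3M)$, and $r\ge0$.

**Theorem 3.4 (Permanent loss of a mode).** *There is an absolute constant $C_0$ with the following property. Run the sampled updates on $\mathcal G_2$ with any $K\ge1$, any $\lambda\in[0,1]$, constant step sizes $\alpha_F,\alpha_B\in(0,0.01]$ and $\xi$-accurate critics. Let $\beta=\min(\alpha_F,\alpha_B)/K$ and $\delta\in(0,1)$. Suppose that (5) holds and*
$$M\ge3\log\frac1\beta+\log\frac1\delta+C_0,\qquad H\ge\max\{200NM,\ \xi^2e^{6M}\}.$$
*Then from every initialization in $\Theta(M,H)$, with probability at least $1-\delta$,*
$$P_F^\top(x_1)\longrightarrow0.$$

The proof is in Appendix B.1. Each time a rare edge of level 0 is sampled, its logit jumps by a fixed fraction of $L$. So $L$ grows geometrically with the number of excursions to level 1. A visit to a level-1 choice that takes the default edge leaves its rare edge with probability $O((\beta L)^{-1/2})$. These probabilities are summable, and with high probability level 2 is never visited.

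The theorem has several consequences.

- The limiting total variation error is $P^*(x_1)$, which can be arbitrarily close to 1.
- With equal rewards and $r=0$, the sampler starts exactly correct and training destroys it.
- With exact critics, initial logits of size $O(\log\frac1{\beta\delta})$ suffice for fixed rewards.
- Any random initialization with an everywhere positive density, such as a Gaussian one, fails with positive probability.

We next remove the sampling noise. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$.

**Theorem 3.5 (Non-elementary training time).** *Let $n\ge2$ and $\kappa\ge1$. Run the exact updates on $\mathcal G_n$, where in iteration $t$ every logit has a step size in $[\gamma_t/\kappa,\gamma_t]$ for some $\gamma_t\in(0,1]$. Suppose that (5) holds, $M\ge\log(64\kappa N^2)$ and $H\ge200NM$. From every initialization in $\Theta(M,H)$ with $r\ge M$,*
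$$P_F^\top(x_1)\le e^{-M}\quad\text{throughout the first }\mathrm{tow}(n-1)\text{ iterations}.$$

The proof is in Appendix B.2. The next proposition is the baseline against which both theorems should be read.

**Proposition 3.6 (Frozen backward policy).** *Let $\mathcal G$ be any binary DAG, and keep $\pi_B$ fixed. Let $B\ge1$ bound the absolute values of all initial logits, forward and backward, and of all $\log R(x)$.*

1. *Under sampled updates with an exact critic, $\lambda=0$ and constant $\alpha_F\in(0,1]$, we have $P_F^\top\to P^*$ almost surely.*
2. *Under exact updates with step sizes in $[\alpha,1]$, we have $D_{TV}(P_F^\top,P^*)\le\varepsilon$ after $\alpha^{-1}e^{O(T^2B)}\log(2/\varepsilon)$ iterations, for every $\varepsilon\in(0,1)$.*

The proof is in Appendix B.3. For exact gradients, the initialization can be built into the graph.

**Corollary 3.7 (Uniform initialization).** *For every $n\ge2$ there is a DAG with two equally rewarded objects, horizon $O(n^2)$ and $\exp(O(n^3\log n))$ states, with the following property. Give each policy one softmax logit per edge, start all logits at zero, and use exact gradients with $\alpha_F=\alpha_B=\alpha\in(0,1/2]$. Then $D_{TV}(P_F^\top,P^*)\ge0.49$ throughout the first $\mathrm{tow}(n-1)$ iterations. If $\pi_B$ is frozen instead, the error is at most $\varepsilon$ after $\alpha^{-1}\exp(n^{O(1)})\log(2/\varepsilon)$ iterations.*

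The proof is in Appendix B.4.

### 3.4 Related Work

**GFlowNet training.** Up to the weighting of objects, the pair of objectives studied here is the reverse wake-sleep scheme of Malkin et al. (2023). The convergence results we know for a separately trained backward policy assume that it settles. Gritsaev et al. (2025) assume that the backward policies form a Cauchy sequence and that the forward learner has vanishing average regret. Hu et al. (2026) obtain rates for balance losses under smoothness, conditioning and coverage assumptions, and require separate backward updates to decay. Brunswic (2026) proves global convergence of a state-balance loss with the backward policy frozen.

Dall'Antonia et al. (2026) exhibit spurious stationary points for other dynamics, including the full gradient of the on-policy loss. Our failure is of a different kind. At finite logits, a zero forward gradient forces all advantages to vanish, and the sampler is then correct. To our knowledge, Theorem 3.4 is the first counterexample to convergence of the coupled method of Niu et al. (2024).

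Niu et al. (2026) develop better critics for policy-based training. Theorem 3.4 shows that critic accuracy alone cannot repair the two-phase method. It does not address their new single-phase update.

**Policy-based RL.** With fixed rewards and exploring starts, exact entropy-regularized softmax policy gradient converges at an instance-dependent linear rate (Mei et al., 2020). Proposition 3.6 is an elementary counterpart for binary DAGs. Chains that hide a good action are a standard source of hard instances (Agarwal et al., 2021). Li et al. (2021) use a chain-like construction to prove that unregularized softmax policy gradient can need $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations at discount $\gamma$, with a uniform start distribution. Compounding a delay along a chain is their idea. Our setting differs: there is one start state, each agent is entropy-regularized, and the misleading costs are created and sustained by the other agent.

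**Commitment under sampling.** Chung et al. (2021) and Mei et al. (2021) showed that an on-policy learner can commit to an action forever when the probabilities of trying the others are summable. We use that idea. Their failures concern more aggressive updates, such as natural gradients, while plain softmax gradient succeeds in their bandit problems. Here plain gradient steps commit because the coupling makes the costs grow geometrically.

## 4. Conclusion, Limitations and Future Work

The unguided coupled method of Niu et al. (2024) has no global convergence guarantee at any pair of constant step sizes up to 0.01, even with tabular policies and exact critics. With exact gradients and comparable step sizes, it has no elementary worst-case time bound.

These are worst-case results. The constants are large, and we make no claim about how often the failure occurs in practice. Theorem 3.4 does not cover the uniform initialization, decaying step sizes, or critics whose error grows with the costs. We do not treat Adam, trust-region updates or externally specified guides. Theorem 3.5 leaves open whether exact coupled gradients always converge eventually.

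## A. Mutual Repulsion

### A.1 Proof of Proposition 3.3

Reversing all edges and exchanging barred and unbarred states is a symmetry of the core. It exchanges forks with joins and $R_F$ with $R_B$, and it preserves the property of being $L$-trapped. Costs incurred after leaving the core cancel in the gap of any core choice. It therefore suffices to treat forks, counting costs up to $y_*$.

At a choice with logit $u\ge0$, the value of $-\log\pi$ lies in $[0,1]$ on the default edge and in $[u,u+1]$ on the rare edge. Define $\chi(a)$ to be the logit of the join if $a$ is an entry, minus the logit of the fork if $a$ is an exit, and zero otherwise. Entries and exits are exactly the rare edges of level 0. Hence every core edge satisfies
$$|R_F(a)-\chi(a)|\le\frac L{32N}+1\le\frac L{16N},\qquad|R_F(a)|\le2L.$$

A path in the core has fewer than $N$ edges. Its cost is thus within $L/16$ of its $\chi$-sum, and is at most $2NL$ in absolute value. This proves part 2.

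After a given first edge, the policy leaves the continuation of that edge with probability at most $Ne^{-M}$. This changes the expected cost by at most $4N^2e^{-M}L\le L/16$. So the action value of an edge is within $L/8$ of the $\chi$-sum of its continuation.

Now take a fork of level less than $n$. By the table, the $\chi$-sum of its rare continuation minus that of its default continuation is a sum of $j+1$ level-0 logits minus a sum of $j$ level-0 logits, where $j+1\le n+2$. This difference is within $(n+2)L/(4n+8)=L/4$ of $L$. Therefore
$$|g_s-L|\le\frac L4+2\cdot\frac L8=\frac L2,$$
which is part 1.

Finally, let $D$ be the expected forward cost of crossing the core. The default path has one entry and no exit, so $D\ge7L/8$. The gap at $s^0$ is $\hat r-r$, where
$$\hat r=D-\log\frac{R(x_1)}{R(x_2)}\ge\frac{7L}8-M\ge\frac{3L}4.\qquad\square$$

## B. Performance Analysis

**Lemma B.1.** *Let $M\ge3$, $L\ge1$, $\zeta=3e^{-3M}\sqrt L$, $\alpha\le1$ and $0<\beta\le\alpha/K$. Let $u\ge0$ and $q=1/(1+e^u)$. Suppose that for some $1\le k\le K$ and $p_1,\dots,p_k\in[q,1]$,*
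$$u'-u\ge\frac\alpha K\sum_{i=1}^kp_i\Big(\frac{p_iL}2-\zeta\Big).$$
*Then $u'\ge\min(u,2M)$ and $e^{-u'}\le4(\beta L)^{-1/2}$.*

*Proof.* We have $p\zeta\le p^2L/4+\zeta^2/L$ and $\zeta^2/L\le1/4$. Hence $u'-u\ge\beta q^2L/4-1/4$. Using $e^z\ge z$ and $e^uq\ge1/2$,
$$e^{2u'}\ge e^{2u}e^{-1/2}\,\frac{\beta q^2L}2\ge\frac{\beta L}{16}.$$
If $u'<u$, then some $p_i<2\zeta/L\le6e^{-3M}$. In that case $e^{-u}\le2q\le12e^{-3M}$, and so $u'\ge3M-\log12-1/4\ge2M$. $\square$

### B.1 Proof of Theorem 3.4

Throughout, $C$ denotes absolute constants. Call the 12 choices of level 0 *spine choices*, and the 16 choices of level 1 *guards*.

**Step 1: bookkeeping.** Classify a sampled trajectory through the core by the number of rare edges it takes at the core choices it visits.

- It is *quiet* if it takes none. It then visits six spine choices.
- It is a *kick at $s$* if it takes exactly one, at $s$. Then $s$ is a spine choice, and the trajectory afterwards visits exactly three guards. For a forward kick at $\bar y$, these are $\bar c_1(y)$, $y_{1,2}$ and $y_{1,1}$.
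- It is *stray* otherwise. Its second rare edge is then taken at a guard.

Only stray trajectories visit level 2.

For a spine choice $s$, let $\tilde u_s$ be its initial logit plus all increments (3) it has received from kicks at $s$. Let $\Sigma=\sum_s\tilde u_s$. At the start of iteration $t$, define
$$m_t=\min_s\tilde u_s,\qquad L_t=0.998\,m_t,\qquad q_t^*=\max_sq_s,\qquad\rho_t=P_F^\top(x_1),$$
where $s$ ranges over the spine choices.

Let $I_t$ be the event that some trajectory of iteration $t$ passes through the core. Let $E_t$ be the event that some trajectory of iteration $t$ is a kick or stray. Put
$$b_t=q_t^*\,\mathbf 1[E_t]+q_t^*\,(q_t^*+\xi/L_t)\,\mathbf 1[I_t].$$

Say that iteration $t$ *fails* if one of the following holds.

- **(F1)** It contains a stray trajectory.
- **(F2)** It contains a kick at a choice that had $\tilde u_s>1.03\,m_t$ at its start.
- **(F3)** $\sum_{j\le t}b_j>0.002$.

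Let $\sigma\le\infty$ be the first iteration that fails.

**Step 2: the evolution before $\sigma$.** We claim that $m_t\ge H$ is nondecreasing for $t\le\sigma$. We also claim that the following hold at the start of each iteration $t\le\sigma$ and, if $t<\sigma$, after each of its two updates.

- **(I1)** Every spine choice has $m_t\le\tilde u_s\le1.05\,m_t$ and $|u_s-\tilde u_s|\le0.002\,m_t$.
- **(I2)** Every guard has $2M\le u_s\le3M+e^{-M}\Sigma$. The level-2 logits have their initial values, and $r\ge0$.

These statements hold initially. They also imply that the logits are $L_t$-trapped. Indeed, the spine logits lie in $[L_t,1.052\,m_t]\subset[L_t,\frac{17}{16}L_t]$. Moreover $\Sigma\le13L_t$, so
$$3M+e^{-M}\Sigma\le\frac{L_t}{64N}+\frac{L_t}{64N}.$$

Consider one update in an iteration $t<\sigma$, starting from (I1) and (I2). Write $L=L_t$ and $\zeta=3e^{-3M}\sqrt L$. The assumptions on $H$ give
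$$2\xi+9Le^{-L}\le\zeta\le L/100.$$
By (1) and Proposition 3.3, the advantages met inside the core lie in these intervals:

| Edge taken | Advantage |
|---|---|
| default edge of a spine choice | $[-\frac32q_t^*L,\ 0]$, with $q_t^*\le e^{-L}$ |
| default edge of a guard | $[-\frac32e^{-2M}L,\ 0]$ |
| rare edge of a spine choice | $[0.49L,\ \frac32L]$ |

We now apply (2) and (3) to each kind of increment.

*Kicks.* A kick at $s$ adds between $\frac\alpha K\cdot\frac L4$ and $\frac\alpha K\cdot2L$ to $\tilde u_s$. The whole batch adds at most $2\alpha L\le0.02\,m_t$. Since (F2) does not occur, $\tilde u_s\le1.05\,m_t$ is preserved. No $\tilde u_s$ decreases.

*Default edges of spine choices.* On a kick we have $|\widehat A|\le2L$. On a quiet trajectory we have $|\widehat A|\le9q_t^*L+2\xi$. So $u_s-\tilde u_s$ changes by at most $L_tb_t$ in this iteration. Since (F3) does not occur, its total change so far is at most $0.002\,m_t$.

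*Guards.* A trajectory that visits a guard $s$ is a kick, and all its advantages after $s$ are nonpositive. Its increment to $u_s$ is therefore at least $\frac\alpha Kq_s(q_sL/2-\zeta)$. By Lemma B.1, a guard visited in this update satisfies afterwards
$$u_s\ge2M,\qquad q_s\le4(\beta L_t)^{-1/2}.\tag{6}$$
The same increment is at most $\frac\alpha Ke^{-2M}L$. This is at most $e^{-M}$ times what that kick adds to $\Sigma$, so the upper bound in (I2) is preserved.

*The initial state.* Here $g=\hat r-r$. On a forward trajectory through the core, the weighted sum of the core advantages is at least $-9Le^{-L}$. For a kick, this holds because the rare edge outweighs the three guard terms, whose weights are no larger than its own. Hence each forward trajectory adds at least $\frac\alpha Kp(pg-\zeta)$ to $r$. Here $p=\rho_t$ if the trajectory goes to $x_2$, and $p=1-\rho_t\ge\rho_t$ otherwise.

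If $r\le L/4$, then $g\ge L/2$ and Lemma B.1 applies. If $r>L/4$, the new logit is at least a convex combination of $r$ and $\hat r$ minus $\zeta$, and hence at least $L/8$. In both cases $r$ stays nonnegative and
$$\rho_{t+1}\le4(\beta L_t)^{-1/2}.\tag{7}$$

Level-2 logits are not updated, so (I1) and (I2) are preserved. Since $m_{t+1}\ge m_t$, they also hold at the start of the next iteration. This proves the claim.

If $E_t$ occurs with $t<\sigma$, then $\Sigma$ grows by at least $\beta L_t/4\ge\beta\Sigma/52$. Consequently, if $j$ of the events $E_0,\dots,E_{t-1}$ occur and $t\le\sigma$, then
$$L_t\ge\Sigma/13\ge(1+\beta/52)^j.\tag{8}$$

**Step 3: failure is unlikely.** Let $\mathcal F_t$ be the history before iteration $t$, so that $\{t\le\sigma\}\in\mathcal F_t$. The forward update does not change $\pi_B$. The law of all trajectories of iteration $t$ is therefore determined by the logits at its start. Put
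$$h_j=e^{-M}\beta^{-1/4}(1+\beta/52)^{-j/4},\qquad S=\sum_{j\ge0}h_j\le Ce^{-M}\beta^{-5/4}.$$

*Failure (F1).* Fix a guard $s$. Let $J_t$ be the event that it is visited in iteration $t$, and let $q_{s,t}$ be its rare probability at the start of that iteration. By a union bound over the batch, its rare edge is taken with conditional probability at most $Kq_{s,t}\Pr(J_t\mid\mathcal F_t)$.

Suppose $t\le\sigma$ and that $s$ was visited in $j$ earlier iterations. If $j=0$, then $q_{s,t}\le e^{-2M}\le h_0$. If $j\ge1$, take the geometric mean of the two bounds on $q_s$ given by (6) at the last visit, and apply (8). This gives $q_{s,t}\le2h_{j-1}$.

The probability that the rare edge of $s$ is taken in some iteration $t\le\sigma$ is thus at most
$$K\,\mathbb E\sum_{t\le\sigma}q_{s,t}\mathbf 1[J_t]\le3KS.$$
Summing over the 16 guards bounds the probability that (F1) occurs at $\sigma<\infty$ by $CKS$.

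*Failures (F2) and (F3).* Let $t\le\sigma$. A trajectory through the core is quiet with probability $\prod_s(1-q_s)$, where the product is over the spine choices of its direction. Hence
$$\Pr(E_t\mid\mathcal F_t)\ge\rho_tq_t^*.\tag{9}$$

By (I1), $q_t^*\ge\frac12e^{-1.002m_t}$. A spine choice with $\tilde u_s>1.03\,m_t$ has
$$q_s\le e^{-1.028m_t}\le2e^{-0.026L_t}q_t^*.$$
Also $\Pr(I_t\mid\mathcal F_t)\le K\rho_t$. Together with (9), these bounds give
$$\Pr(\text{(F2) at }t\mid\mathcal F_t)\le24Ke^{-0.026L_t}\Pr(E_t\mid\mathcal F_t),$$
$$\mathbb E[b_t\mid\mathcal F_t]\le K\big(2e^{-L_t}+\xi/L_t\big)\Pr(E_t\mid\mathcal F_t).$$

Both prefactors are at most $CKe^{-M}L_t^{-1/4}$. By (8), on every sample path
$$\sum_{t\le\sigma}e^{-M}L_t^{-1/4}\,\mathbf 1[E_t]\le S.$$
So (F2) occurs at $\sigma<\infty$ with probability at most $CKS$, and $\mathbb E\sum_{t\le\sigma}b_t\le CKS$. Markov's inequality then bounds the probability of (F3) by $CKS$.

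Since $K\le1/\beta$, we obtain
$$\Pr(\sigma<\infty)\le Ce^{-M}\beta^{-3}\le\delta$$
for a large enough absolute constant $C_0$.

**Step 4: the limit.** Suppose $\sigma=\infty$. If $E_t$ occurs infinitely often, then $L_t\to\infty$ by (8), and $\rho_t\to0$ by (7).

Otherwise $m_t$ is eventually constant, so $q_t^*$ is bounded away from zero. The conditional Borel–Cantelli lemma (Durrett, 2019, Section 4.3) states that, for events $E_t\in\mathcal F_{t+1}$, almost surely $E_t$ occurs infinitely often if and only if $\sum_t\Pr(E_t\mid\mathcal F_t)=\infty$. By (9), we get $\sum_t\rho_t<\infty$ almost surely in this case. Again $\rho_t\to0$. $\square$

### B.2 Proof of Theorem 3.5

Let $L_t$ be the smallest level-0 logit at the start of iteration $t$, and let $\rho_t=P_F^\top(x_1)$ at that time. We show by induction that each update in the first $\mathrm{tow}(n-1)$ iterations starts from $L_t$-trapped logits. This holds initially. Assume it holds for all updates made so far.

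**Level 0.** At such a choice, $d(s)\in[\rho_t/2,\rho_t]$ and $q_s(1-q_s)\in[e^{-u_s}/4,e^{-u_s}]$. By (4) and Proposition 3.3,
$$\frac{\gamma_t\rho_tL_t}{16\kappa}\,e^{-u_s}\le\Delta u_s\le\frac32\gamma_t\rho_tL_t\,e^{-u_s}\le1.$$
For $z\in[0,1]$ we have $z\le e^z-1\le2z$. So $e^{u_s}$ increases by between $\gamma_t\rho_tL_t/(16\kappa)$ and $3\gamma_t\rho_tL_t$.

Thus $L_t$ is nondecreasing, and after each full iteration any two of the numbers $e^{u_s}$ are within a factor $48\kappa$. Throughout iteration $t$, the level-0 logits therefore lie in
$$[L_t,\ L_t+\log(48\kappa)+1]\subset[L_t,\ L_t+M].$$
This is inside the required interval.

**Higher levels.** Fix one direction. Let $Y_k$ be the largest total absolute movement, so far, of a level-$k$ logit of that direction. For $k\ge1$ let
$$W_k=\sum_t\gamma_tL_t\Pr(\text{a trajectory of iteration }t\text{ visits level }k),$$
where the sum is over the updates made so far in that direction.

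By (P), a trajectory that visits level $k$ has taken a rare edge at level $k-1$. Each choice of level $k-1$ has $\Delta u_s\ge\gamma_tL_t\,d(s)q_s/(4\kappa)$, and there are at most $N$ of them. Hence
$$W_k\le4\kappa NY_{k-1}.$$

Let $1\le k<n$. A choice of level $k$ has $d(s)\le Ne^{-L_t}$, so
$$0\le\Delta u_s\le\tfrac32\gamma_tL_t\,d(s)\,e^{-u_s}\le1.$$
The total increase of $e^{u_s}$ is then at most $3W_k$. The initial logit exceeds $2M$, so
$$Y_k\le\log\big(1+12\kappa Ne^{-2M}Y_{k-1}\big)\le\log\big(1+e^{-M}Y_{k-1}\big).\tag{10}$$

At level $n$ we have $q_s\le e^{-M}$ and $|g_s|\le4NL_t$. This gives
$$Y_n\le4Ne^{-M}W_n\le Y_{n-1}/4.$$

**Closing the induction.** A level-0 logit moves by at most 1 per iteration, so $Y_0\le\mathrm{tow}(n-1)$. For $z\ge e$ we have $1+e^{-M}z\le z$. Hence (10) gives $Y_k\le\mathrm{tow}(n-1-k)$ for $k<n$. In particular $Y_{n-1}\le1$ and $Y_n\le1/4$.

For $1\le k<n$, (10) also gives
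$$Y_k\le e^{-M}Y_0\le2e^{-M}L_t\le\frac{L_t}{64N}.$$
Every core logit of positive level therefore lies in
$$\Big[2M-\tfrac14,\ 3M+\frac{L_t}{64N}\Big]\subset\Big[M,\ \frac{L_t}{32N}\Big].$$
The next update thus starts from trapped logits as well.

Finally, each forward update replaces $r$ by a convex combination of $r$ and $\hat r\ge3L_t/4\ge M$. So $r\ge M$ throughout, and $P_F^\top(x_1)\le e^{-M}$. $\square$

### B.3 Proof of Proposition 3.6

Take $Z=1$. At a fork, write $g_s=\hat u_s-u_s$. Here $\hat u_s$ is the difference of the two action values with their first $\log\pi_F$ terms removed. Since $\pi_B$ is fixed, $\hat u_s$ depends only on the forward logits strictly downstream of $s$.

By (1), (3) and (4), both kinds of update have the form
$$u_s\leftarrow(1-w_s)u_s+w_s\hat u_s,\qquad w_s\in[0,1].\tag{11}$$
In the exact case, $w_s$ is the step size times $d(s)q_s(1-q_s)$. In the sampled case, each visit contributes $\alpha_F/K$ times the squared probability of the edge not taken.

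**The logits stay bounded.** The entropy of a binary choice is at most $\log2$. So under any forward policy, the expected cost of a step is at most $2B$ in absolute value. Hence $|\hat u_s|\le U:=4TB$, and (11) keeps every forward logit in $[-U,U]$. Every edge then has probability at least $e^{-5TB}$, and every state is visited with probability at least $e^{-5T^2B}$.

**An error recursion.** Define $u^*$ by setting $u_s^*=\hat u_s$ in reverse topological order. All its advantages vanish, so all trajectories have the same cost. It therefore samples $P^*$.

The derivative of $V(s')$ with respect to $u_s$ is $-\Pr(s\mid s')\,q_s(1-q_s)g_s$, where $\Pr(s\mid s')$ is the probability of reaching $s$ from $s'$. When all logits lie in $[-U,U]$, the absolute values of these derivatives sum to at most $TU/2$. Put $\Delta_s=|u_s-u_s^*|$. Then (11) gives
$$\Delta_s^{\rm new}\le(1-w_s)\Delta_s+w_s\,TU\max_{s'\text{ strictly downstream of }s}\Delta_{s'},\tag{12}$$
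where an empty maximum is zero.

**Part 1.** Almost surely every fork is visited infinitely often, and each visit gives $w_s\ge\alpha_Fe^{-10TB}/K$. So the weights of each fork have an infinite sum over time. Induction in reverse topological order in (12) shows that every $\Delta_s$ tends to zero.

**Part 2.** Here $w_s\ge\omega:=\alpha e^{-15T^2B}$. Let $h(s)\le T$ be the length of the longest path from $s$ to $s^f$. By (12), the quantity $\max_s(2TU)^{-h(s)}\Delta_s$ contracts by a factor $1-\omega/2$ in each iteration. Coupling the two policies step by step shows that, after $t$ iterations,
$$D_{TV}(P_F^\top,P^*)\le T\max_s\Delta_s\le(2TU)^{T+1}(1-\omega/2)^t.$$
The stated bound follows. $\square$

### B.4 Proof of Corollary 3.7

Take $\mathcal G_n$ with $R\equiv1$, $M=\log(128N^2)$ and $H=200NM$. For each choice $s$, pick an integer $\nu_s$ with $\log\nu_s\in(H,H+1)$ if $s$ has level 0. For all other choices, including $s^0$, pick $\nu_s$ with $\log\nu_s\in(2M,3M)$.

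At each fork $s$, insert $\nu_s$ parallel two-edge paths at the start of the default edge, meeting at a new state. Apply the mirror operation at each join. The horizon grows by a constant factor, and the number of states is $\exp(O(n^3\log n))$.

Start all edge logits at zero. By symmetry, under exact gradients the $\nu_s$ parallel edges at $s$ keep a common logit $\theta$. For the same reason, the other policy stays uniform at the new meeting state. The two factors $1/\nu_s$ cancel in the cost of a trajectory. All costs and gaps are therefore those of $\mathcal G_n$ with
$$u_s=\log\nu_s+\theta-\theta_{\rm rare}.$$

Put $G=d(s)q_s(1-q_s)g_s$. A gradient step changes $\theta_{\rm rare}$ by $-\alpha G$ and $\theta$ by $\alpha G/\nu_s$. So $u_s$ follows (4) with step size $\alpha(1+1/\nu_s)\in[\alpha,2\alpha]$. It starts from a point of $\Theta(M,H)$ with $r\ge M$.

Theorem 3.5 with $\kappa=2$ gives $D_{TV}\ge\frac12-e^{-M}\ge0.49$ throughout the first $\mathrm{tow}(n-1)$ iterations. If $\pi_B$ is frozen, the same reduction applies, and Proposition 3.6 with $T=O(n^2)$ and $B=H+1$ gives the upper bound. $\square$
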